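# Conditional screening for ultrahigh-dimensional survival data from pooled specimens: a sharp threshold for the number of assays

Claude

*Autonomous unpublished manuscript*

**Abstract**

A case-cohort study saves money by assaying fewer subjects, but it still spends one assay on every case. An assay can instead be run on a pool of specimens, where it returns a weighted average of their covariate vectors. We determine how many such assays are needed to find all active covariates, hidden ones included, in a Cox model with $n$ subjects, $p\ge n$ covariates and $D$ expected events. The covariates are sub-Gaussian with unknown correlation, the linear predictor is bounded, and censoring is conditionally independent. A fixed set of known covariates, possibly empty, is measured on everyone. The other effects are sparse and weak: there are $o(\log p)$ of them, any $h$ of them uniquely explain at least $ha^2$ of the log-hazard variance, and together they explain at most $v$, where $3a^2\le v=o(a/\sqrt{\log n})$. For error-free assays, the minimax boundary for sure screening with $K$ assays is

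$$\frac K2\log\frac{K+Dv}{K+D(v-a^2)}=\log p .$$

Above it, a one-stage conditional screening method recovers the active set. Below it, every design fails, however adaptively its pools are formed. With Gaussian assay error of relative standard deviation $\sigma\le1$ and sufficiently many events, the required number is of order $(v+\sigma^2)a^{-2}\log p$. Assaying subjects individually requires at least order $a^{-2}\log p$.

**Keywords** Case-cohort design · Conditional screening · Hidden active variable · Minimax lower bound · Specimen pooling · Sure screening property

## 1 Introduction

In a large cohort, outcomes are cheap and molecular covariates are expensive. The case-cohort design of Prentice (1986) therefore assays only the cases and a random subcohort. When the assay is a genome-wide panel, the analysis usually begins with sure independence screening (Fan and Lv 2008), which has been adapted to censored outcomes (Zhao and Li 2012) and to case-cohort data (Zhang et al. 2021b).

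Marginal screening misses hidden active variables, whose association with the outcome is cancelled by their correlation with other covariates. One remedy is to iterate (Fan et al. 2010; Sanyal and Prempeh 2026). Another is to condition on covariates known in advance to matter (Barut et al. 2016; Hong et al. 2018). Zhang et al. (2021a) brought conditional screening to case-cohort studies. Their theory takes a fixed sampling fraction and assumes that every active covariate becomes visible after conditioning. It does not address the question that motivates the design: how many assays does it take to find the active covariates?

Selecting subjects is only one way to economize. Two-stage designs discard covariates (Satagopan et al. 2002; Firouzi et al. 2017), and pooling designs mix specimens before the assay. Pooling has been developed for regression on a few exposures (Weinberg and Umbach 1999; Saha-Chaudhuri and Weinberg 2013) and for marker-by-marker comparisons (Sham et al. 2002; Kendziorski et al. 2003). A pool of cases and a pool of noncases give all $p$ marginal mean differences, but not the correlations needed to uncover a hidden variable. To our knowledge, the number of pools needed for that purpose has not been determined.

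We determine it, with its exact constant, for Cox models with sub-Gaussian covariates whose unknown effects are sparse and weak. Let $a^2$ be a lower bound on the log-hazard variance uniquely explained per active covariate, and let $v$ bound the variance left unexplained by the known covariates. When assays are error-free and $v/a^2$ is large, our boundary takes the form

$$a^2=2\log p\left(\frac1D+\frac vK\right).$$

The first term is the limit imposed by the cohort, and the second is the price of using only $K$ assays. If $v/a^2$ is bounded and the cohort exceeds the minimal size by a fixed factor, order $\log p$ assays are necessary and sufficient, however weak the effects are. The formula also puts a value on prior information, which enters only by reducing $v$. No assumption is made on marginal or conditional visibility, or on the eigenvalues of the covariance matrix.

Several ingredients have precedents. Zhou et al. (2009) studied the lasso after a random compression that ignores the outcome. Combining an exact score with a randomly compressed information matrix is the Hessian sketch, or partial sketch, of least squares (Pilanci and Wainwright 2016; Ahfock et al. 2021), whose low-dimensional error has a term analogous to $v/K$. Joint analysis of summary statistics with a reference panel has the same structure (Yang et al. 2012; Benner et al. 2017). Limits for support recovery from uncompressed Gaussian linear models are given by Wainwright (2009) and Jin et al. (2011). Our contributions are the lower bound over all outcome-dependent, adaptive pooling designs and a method that meets it under censoring and unknown correlation.

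Section 2 describes the designs and the method, and Sect. 3 states the theory. Section 4 evaluates the threshold in two examples, and Sect. 5 discusses limitations. The Appendix contains the conditions and proofs.

## 2 Conditional screening for pooled cohort data

Consider $n$ independent and identically distributed subjects with failure times $T_i$, censoring times $T_i^c\le\tau$ and covariates $Z_i\in\mathbb R^p$. Put $X_i=\min(T_i,T_i^c)$, $\Delta_i=I(T_i\le T_i^c)$ and $Y_i(t)=I(X_i\ge t)$. The hazard is

$$\lambda(t\mid Z_i)=\lambda_0(t)\exp(\alpha^TZ_i),$$

with $\lambda_0$ unknown and $\Lambda_0(t)=\int_0^t\lambda_0$. Let $\rho=P(\Delta=1)$, which may tend to zero, and $D=n\rho$. A set $\mathcal C$ of $q\ge0$ covariates is chosen in advance, and $(X_i,\Delta_i,Z_{i,\mathcal C})$ is available for every subject. The target is $\mathcal A=\{j\notin\mathcal C:\alpha_j\ne0\}$.

Let $\mathbf Z$ be the $n\times p$ covariate matrix. A *pool* is a probability vector $w\in\mathbb R^n$, and its assay returns $\mathbf Z^Tw$. A *design* chooses pools one after another, using the available data, earlier assay results and randomization, and then reports a set $\hat{\mathcal A}$. Case-cohort, stratified case-cohort and nested case-control designs are special cases with one subject per pool.

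To measure the signal, let

$$\bar z(t)=E(Z\mid X=t,\Delta=1),\qquad \Sigma=E[\{Z-\bar z(X)\}^{\otimes2}\mid\Delta=1].$$

Thus $\Sigma$ is the Cox information per event. Write $\|u\|^2=u^T\Sigma u$, and let $\mathbb R^{F}$ denote the vectors supported on $F$. For $A\subseteq\mathcal A$ define

$$v_A=\min_{\beta:\,\beta_A=0}\|\alpha-\beta\|^2,\qquad v_0=\min_{\beta\in\mathbb R^{\mathcal C}}\|\alpha-\beta\|^2 .$$

We assume

$$|\mathcal A|\le s,\qquad v_0\le v,\qquad v_A\ge|A|a^2\quad\text{for all }A\subseteq\mathcal A.\tag{1}$$

The last inequality holds if $\lambda_{\min}(\Sigma)\min_{j\in\mathcal A}\alpha_j^2\ge a^2$. It allows an active covariate to be independent of the outcome, even given $Z_{\mathcal C}$.

Our method first fits the Cox model on $Z_{\mathcal C}$ alone. Call the estimate $\tilde\beta\in\mathbb R^{\mathcal C}$, and let $\pi(t)$ be the probability vector proportional to $\{Y_i(t)\exp(\tilde\beta^TZ_i)\}_{i\le n}$. With $e_i$ the $i$th unit vector, set

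$$w_0=\sum_i\Delta_i\{e_i-\pi(X_i)\},\qquad H=\sum_i\Delta_i\{\operatorname{diag}\pi(X_i)-\pi(X_i)^{\otimes2}\}.$$

Neither quantity requires an assay. The full-cohort score and observed information at $\tilde\beta$ are $U=\mathbf Z^Tw_0$ and $\hat I=\mathbf Z^TH\mathbf Z$.

Draw $w_1,\dots,w_K$ independently from $N(0,H)$. Each of $w_0,\dots,w_K$ sums to zero. Hence $\mathbf Z^Tw_k$ is obtained by comparing the pool $n^{-1}\mathbf 1+tw_k$, for a small $t>0$, with the common reference pool $n^{-1}\mathbf 1$. So $K+2$ assays yield

$$U\qquad\text{and}\qquad W=\sum_{k=1}^K(\mathbf Z^Tw_k)^{\otimes2}.$$

For a candidate set $\mathcal S$ disjoint from $\mathcal C$, put $F=\mathcal C\cup\mathcal S$ and define the utility

$$M(\mathcal S)=\frac K2\log\left(1+U_F^TW_{FF}^{-1}U_F\right),$$

using a generalized inverse if necessary. For a fixed $\epsilon\in(0,1)$, the selected set is

$$\hat{\mathcal A}=\arg\max_{|\mathcal S|\le s}\{M(\mathcal S)-(1+\epsilon)|\mathcal S|\log p\}.\tag{2}$$

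We call this conditional pooled screening (CPS). Differences of $M$ are versions of the additional-information statistic of Rao (1948), and the penalty is of the type used by Chen and Chen (2008).

## 3 Theoretical property

Let $\mathcal P$ be the class of models satisfying conditions C1–C3 of Appendix A. The growth condition C4 is assumed throughout. Its main requirements are $s=o(\log p)$, $v\ge3a^2$ and $v^2\log n=o(a^2)$. Limits are uniform over $\mathcal P$, and $c,C$ are positive constants that do not depend on $n$. Define

$$f(u)=\Big(\frac1D+\frac uK\Big)^{-1},\qquad \Psi(K)=\frac12\int_{v-a^2}^vf(u)\,du=\frac K2\log\frac{K+Dv}{K+D(v-a^2)}.$$

The function $\Psi$ increases to $Da^2/2$ as $K\to\infty$.

For $A\subseteq\mathcal A$, let $\alpha^A$ be the minimizer defining $v_A$. It need not be sparse, and $\alpha^\emptyset=\alpha$. For $B$ disjoint from $\mathcal C\cup\mathcal A$ with $|B|\le s$, put

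$$\mathcal W_{A,B}=\mathbb R^{\mathcal C\cup\mathcal A\cup B}+\mathbb R\alpha^A,\qquad |\xi|_{A,B}=\sup\{u^T\xi:u\in\mathcal W_{A,B},\ \|u\|\le1\}.$$

Let $\tilde N_i(t)=\Delta_iI(X_i\le t)-\int_0^tY_ie^{\alpha^TZ_i}d\Lambda_0$ and $S=\sum_i\int_0^\tau(Z_i-\bar z)\,d\tilde N_i$. Write $\delta=\alpha-\tilde\beta$, $\bar Z(t)=\mathbf Z^T\pi(t)$, $\hat D=\sum_i\Delta_i$ and $\epsilon_n=(v\log n)^{1/2}$. By C4, $\epsilon_n\to0$ and $\epsilon_n\sqrt v=o(a)$.

**Lemma 1** *Suppose C1–C4 hold and $Da^2\ge\log p$. There is an event $\mathcal E$, determined by the cohort and with $P(\mathcal E)\to1$, on which the following hold uniformly in $A,B$.*

1. *$\|\delta\|^2\le\{1+o(1)\}v$ and $|\hat D/D-1|\le C\sqrt v$.*
2. *$|u^T(\hat I-D\Sigma)u'|\le C\epsilon_nD\|u\|\|u'\|$ for $u,u'\in\mathcal W_{A,B}$, and $\sup_t|\bar Z(t)-\bar z(t)|_{A,B}\le C\epsilon_n$.*
3. *$|U-D\Sigma\delta-S|_{A,B}=o(Da)$.*
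4. *$|S|_{A,B}^2\le\{4|B|+o(1)\}D\log p$.*

*Moreover, for each fixed $\theta<1/2$,*

$$\max_{A,B}E\{\exp(\theta|S|_{A,B}^2/D);\mathcal E\}\le p^{o(1)}.\tag{3}$$

Even Gaussian covariates are not Gaussian given survival outcomes. The next lemma bounds the discrepancy seen through $K$ pools by a quantity free of $n$. The bound is pointwise, so it also applies to adaptively chosen pools. Let $\phi$ be the standard normal density.

**Lemma 2** *Let $V_1,\dots,V_n$ be independent, with means $\mu_i$ and densities $\phi(x-\mu_i)e^{F_i(x)}$. Suppose each $F_i$ is smooth and concave, $|F_i'(x)|\le Ce^{|x|}$, and $E\{F_i'(V_i)^2\}\le\eta^2\le1$. Then the Kullback–Leibler divergence of the law of $V$ from $N(\mu,I_n)$ is at most $n\eta^2/2$. For every $K\times n$ matrix $O$ with orthonormal rows, the density of $OV$ is everywhere at most $e^{2K\eta}$ times that of $N(O\mu,I_K)$.*

**Theorem 1** (The sure screening property) *Suppose C1–C4 hold, assays are error-free, and $\Psi(K)\ge(1+3\epsilon)\log p$. If $Da^2=O(\log p)$, then CPS satisfies*

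$$\inf_{P\in\mathcal P}P(\hat{\mathcal A}=\mathcal A)\to1.$$

*Without the restriction on $Da^2$, the same holds when CPS is applied to the first $\min\{n,\lceil48\log p/(\epsilon\rho a^2)\rceil\}$ subjects.*

**Theorem 2** (The lower bound) *Suppose C4 holds and $\Psi(K)\le(1-\epsilon)\log p$ for a fixed $\epsilon\in(0,1)$. Every design with at most $K$ error-free assays and $|\hat{\mathcal A}|\le p^{\epsilon/4}$ satisfies*

$$\inf_{P\in\mathcal P}P(\mathcal A\subseteq\hat{\mathcal A})\to0.$$

The models used to prove Theorem 2 have two active covariates, one correlated pair and only administrative censoring. The permitted size of $\hat{\mathcal A}$ includes the customary $n/\log n$ whenever $\log n=o(\log p)$.

**Corollary 1** (The number of assays) *Suppose C1–C4 hold and $\liminf Da^2/\log p>2$. Let $K^*$ solve $\Psi(K^*)=\log p$. For each fixed $\epsilon\in(0,1)$, $(1+\epsilon)K^*$ error-free assays suffice to recover $\mathcal A$ uniformly over $\mathcal P$. With $(1-\epsilon)K^*$ assays, no design screens surely to size $p^{o(1)}$ uniformly over $\mathcal P$. Furthermore,*

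$$\frac{2(v-a^2)\log p}{a^2-2D^{-1}\log p}\le K^*\le\frac{2v\log p}{a^2-2D^{-1}\log p}.\tag{4}$$

CPS compares nearly identical pools and is sensitive to assay error. To allow for such error, suppose each assay returns $\mathbf Z^Tw$ plus an independent $N(0,\Xi)$ vector. The matrix $\Xi$ is unknown, with $\Xi\preceq\sigma^2\operatorname{Var}(Z)$ for a given $\sigma\le1$. A different design, which replicates two large pools and assays a few cases individually, is then optimal in order.

**Theorem 3** (Assay error and individual assays) *Under C1–C4 there are constants $c_1,C_1>0$ with the following properties.*

1. *If $Da^2\ge C_1\log p$, a one-stage design with at most $C_1(v+\sigma^2)a^{-2}\log p$ assays recovers $\mathcal A$ with probability tending to one, uniformly over $\mathcal P$ and $\Xi$.*
2. *For every design with at most $c_1(v+\sigma^2)a^{-2}\log p$ assays and $|\hat{\mathcal A}|\le p^{1/8}$, the infimum of $P(\mathcal A\subseteq\hat{\mathcal A})$ over $\mathcal P$ and $\Xi$ tends to zero.*
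3. *If every pool contains one subject, the conclusion of part 2 holds for up to $c_1a^{-2}\log p$ assays, even when $\sigma=0$.*

## 4 Examples

The values in this section are asymptotic evaluations of the threshold. They are not simulation results.

**Example 1** We take the first configuration of Zhang et al. (2021a), with weak effects. The covariates are standard normal with common correlation $1/2$, and $\alpha=b(1,1,1,1,-2,0,\dots,0)^T$ with $b^2\log n\to0$. The covariate $Z_5$ is hidden. We censor at $\tau$ and condition on $|\alpha^TZ|\le1/2$, so that $\Sigma$ is asymptotically the covariance matrix. Then (1) holds with $a^2\sim b^2/2$. Table 1 gives $K^*$ for the four conditioning sets considered by those authors.

**Table 1** Limits of $K^*/\log p$ for Example 1

| $\mathcal C$ | $v/a^2$ | $Da^2=4\log p$ | $Da^2/\log p\to\infty$ |
|---|---|---|---|
| $\emptyset$ | 12 | 46.0 | 23.0 |
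| $\{6,7,8\}$ | 9 | 34.0 | 17.0 |
| $\{1\}$ | 7.5 | 28.0 | 14.0 |
| $\{1,2\}$ | 6 | 22.0 | 11.0 |

The entries do not depend on $b$. The inactive covariates $Z_6,Z_7,Z_8$ lower the threshold because they explain a quarter of the log-hazard variance.

**Example 2** Let $\rho$ be fixed, $a=n^{-\kappa}$, $v=O(a^2)$ and $\log p=n^\xi$, where $\kappa,\xi>0$ and $\xi+2\kappa<1$. The known covariates may have effects of order one. By Theorem 3, every case-cohort design needs at least order $n^{\xi+2\kappa}$ assays. With error-free pooling, the required number is

$$K^*\sim\frac{2n^\xi}{-\log(1-a^2/v)}.$$

## 5 Conclusion

For sparse weak effects, the number of events and the number of assays play different roles. The events must be numerous enough to detect an effect of size $a$. The assays must be numerous enough to separate that effect from the remaining unknown signal, whose variance is $v$. The function $\Psi$ gives the exact tradeoff when assays are error-free.

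The results have limitations. They assume that an assay responds linearly to a mixture, that mixing proportions are exact, and that $Z_{\mathcal C}$ is available for the whole cohort. They count assays and ignore the cost of preparing pools. Both selection rules search over subsets, which takes polynomial time only for fixed $s$, and they use bounds such as $s$ and $a$ for tuning. With assay error we have found the order of the threshold but not its constant. Finally, C4 excludes strong effects outside $\mathcal C$, and the boundary in that case remains open.

## Appendix

### Appendix A: regularity conditions

Our procedures are invariant to shifts of $Z$, so we take $E(Z)=0$. Let $\Gamma=\operatorname{Var}(Z)$ and fix $L\ge4$.

**C1.** $T$ and $T^c$ are independent given $Z$, $P(X=\tau\mid Z)\ge1/L$, and $P(\Delta=1)=\rho$.

**C2.** $\Gamma$ is nonsingular, $|\alpha^TZ|\le L$, and $E\exp\{(u^TZ)^2/(L^2u^T\Gamma u)\}\le2$ for all $u\ne0$.

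**C3.** The inequalities (1) hold.

**C4.** As $n\to\infty$, $q$ is fixed, $p\ge n$, $\rho\le1/2$, $D\to\infty$, and

$$2\le s\le v/a^2,\qquad s=o(\log p),\qquad v\ge3a^2,\qquad v^2\log n=o(a^2).$$

Condition C1 allows censoring to depend on the covariates in an unspecified way. Condition C2 places no bound on the eigenvalues of $\Gamma$. The requirement $s\le v/a^2$ loses nothing, since (1) gives $|\mathcal A|a^2\le v_{\mathcal A}\le v_0\le v$.

### Appendix B: lemmas and theoretic proofs

We first record two sets of standard facts.

**Lemma 3** *Each of the following bounds holds with probability at least $1-2e^{-x}$.*

1. *An average of $n\ge x$ independent variables with bounded sub-exponential norms is within $C\sqrt{x/n}$ of its mean.*
2. *A martingale starting at zero, with jumps at most $h$ in absolute value and predictable variation at most $\nu$, ends within $\sqrt{2\nu x}+2hx$ of zero.*
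3. *For a standard normal vector $G$, a matrix $A$ and a vector $l$,*
$$G^TAG-\operatorname{tr}A+l^TG\le C(\|A\|_F+\|l\|_2)\sqrt x+C\|A\|_{\rm op}x.$$

See Vershynin (2018, Sects. 2.8 and 6.2) and van de Geer (1995, Lemma 2.1). We also use that a $d$-dimensional unit sphere has a $\kappa$-net of size at most $(3/\kappa)^d$. A $1/4$-net controls linear and quadratic forms up to a factor of two.

For a subspace $\mathcal V$, define

$$R(\mathcal V)=\sup_{u\in\mathcal V}\frac{(u^TU)^2}{u^T\hat Iu},\qquad Q(\mathcal V)=\sup_{u\in\mathcal V}\frac{(u^TU)^2}{u^TWu},\qquad M(\mathcal V)=\frac K2\log\{1+Q(\mathcal V)\},$$

with $0/0=0$. Thus $M(\mathcal S)=M(\mathbb R^{\mathcal C\cup\mathcal S})$.

**Lemma 4** *Let $\mathcal V_1\subseteq\mathcal V_2$ have dimensions $d_1\le d_2\le K$, and let $\hat I$ be positive definite on $\mathcal V_2$. Given the cohort, the variables $Q_i=Q(\mathcal V_i)$ have the joint representation*

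$$Q_1=R(\mathcal V_1)/\chi_1,\qquad Q_2-Q_1=\|z-\sqrt{Q_1}\,G\|_2^2/\chi_2.$$

*Here $\chi_i\sim\chi^2_{K-d_i+1}$ and $G\sim N(0,I_{d_2-d_1})$ are independent, and $z$ is a vector with $\|z\|_2^2=R(\mathcal V_2)-R(\mathcal V_1)$.*

This is the partitioned Wishart decomposition (Muirhead 1982, Theorems 3.2.10 and 3.2.12), written in an $\hat I$-orthonormal basis of $\mathcal V_2$ that extends one of $\mathcal V_1$.

#### Proof of Lemma 1

By C1 and C2, $\Lambda_0(\tau)\le C\rho$ and $P(\Delta=1\mid Z)\le C\rho$. The law of $Z$ given a failure at $t$ has a density between $c$ and $C$ relative to its marginal law. Its covariance $\Sigma(t)$, and hence $\Sigma=E\{\Sigma(X)\mid\Delta=1\}$, lies between $c\Gamma$ and $C\Gamma$. For $\|u\|=1$, the variable $u^TZ$ therefore has bounded sub-Gaussian norm and $|u^T\bar z(t)|\le C$.

The spaces $\mathcal W_{A,B}$ have dimension at most $\bar d=q+2s+1=o(\log p)$. At most $2^sp^h$ of them have $|B|=h$. Put $x=5s\log p$, so that $x\le5Dv$.

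*Step 1: the sum $S$.* For a unit vector $u$, write $u^TS=\sum_i\zeta_i$. The summands are independent, with mean zero and variance $\rho$, and

$$|\zeta_i|\le C(\Delta_i+\rho)(1+|u^TZ_i|).$$

Hence $E(|\zeta_i|^3e^{|\zeta_i|})\le C\rho$, and $Ee^{t\zeta_i}\le\exp\{\rho t^2(1+Ct)/2\}$ for $0\le t\le1$. Take $t=\sqrt{2y/D}$, which is $O(\sqrt v)$ for $y\le x$, and use a net of sufficiently small fixed mesh. For each fixed $\kappa\in(0,1/4)$ and all large $n$, this gives

$$P(|S|_{A,B}^2\ge2Dy)\le p^\kappa e^{-(1-\kappa)y},\qquad 0\le y\le x.\tag{5}$$

Set $y=(2|B|+3\kappa)\log p$, sum over $A,B$, and let $\kappa$ decrease slowly to zero. This proves part 4. On that event $|S|_{A,B}^2\le2Dx$, so integration of (5) proves (3).

*Step 2: risk-set averages at $\alpha$.* Write $\bar Z(t;\beta)$, $\hat\Sigma(t;\beta)$, $U(\beta)$ and $\hat I(\beta)$ for the risk-set mean, risk-set covariance, score and information at $\beta$.

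Fix a unit vector $u$ and $l\in\{0,1,2\}$. The positive and negative parts of $Y(t)e^{\alpha^TZ}(u^TZ)^l$ are sub-exponential and monotone in $t$. Each family can be bracketed to within $1/n$ in mean by $O(n)$ functions. Apply Lemma 3(1) to the brackets, and take a union bound over $1/4$-nets of all the spaces. With probability tending to one, uniformly in $t$ and unit $u\in\mathcal W_{A,B}$,

$$|u^T\{\bar Z(t;\alpha)-\bar z(t)\}|+|u^T\{\hat\Sigma(t;\alpha)-\Sigma(t)\}u|\le C\sqrt v.\tag{6}$$

By Lemma 3(2) and the same union bound, $\hat D$ and $\sum_i\Delta_iu^T\Sigma(X_i)u$ both equal $D\{1+O(\sqrt v)\}$. Thus $u^T\hat I(\alpha)u=D\{1+O(\sqrt v)\}$.

Next,

$$u^T\{S-U(\alpha)\}=\sum_i\int_0^\tau u^T\{\bar Z(t;\alpha)-\bar z(t)\}\,d\tilde N_i(t).$$

Truncate the predictable integrand at $C\sqrt v$, which changes nothing on the event (6). The resulting martingale has jumps at most $C\sqrt v$ and predictable variation at most $CDv$. Lemma 3(2) and the union bound give

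$$|U(\alpha)-S|_{A,B}\le CDv.\tag{7}$$

*Step 3: replacing $\alpha$ by $\tilde\beta$.* The space $\mathbb R^{\mathcal C}+\mathbb R\alpha$ has bounded dimension. With probability tending to one, $\max_i|u^TZ_i|\le C\sqrt{\log n}\,\|u\|$ throughout it. If $\beta$ lies in this space and $\|\beta-\alpha\|\le2\sqrt v$, the risk-set probabilities at $\beta$ and $\alpha$ have ratios $1+O(\epsilon_n)$. Since a variance is a minimum of weighted sums of squares,

$$(1-C\epsilon_n)\hat I(\alpha)\preceq\hat I(\beta)\preceq(1+C\epsilon_n)\hat I(\alpha),$$

as in Huang et al. (2013). By Cauchy–Schwarz, the risk-set mean moves by $O(\epsilon_n)$ in $|\cdot|_{A,B}$. The bounds of part 2 therefore hold at every such $\beta$.

Let $\beta_*$ attain $v_0$, and let $\ell$ be the log partial likelihood. Part 4 and (7) give $|U(\alpha)|_{\emptyset,\emptyset}=o(D\sqrt v)$. Uniformly for $\beta\in\mathbb R^{\mathcal C}$ with $\|\beta-\beta_*\|\le\sqrt v$,

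$$\ell(\beta)-\ell(\alpha)=-\tfrac12D\{v_0+\|\beta-\beta_*\|^2\}+o(Dv).$$

Concavity implies $\|\tilde\beta-\beta_*\|=o(\sqrt v)$, which proves parts 1 and 2. Finally,

$$U=U(\alpha)+\int_0^1\hat I(\tilde\beta+t\delta)\,\delta\,dt.$$

With (7), this bounds the remainder in part 3 by $CD\epsilon_n\sqrt v=o(Da)$. ∎

#### Proof of Lemma 2

We may take $\mu=0$. Let $\xi_i=F_i'(V_i)$. Integration by parts gives $E\xi_i=0$ and $EV_i^2=1+E(V_i\xi_i)$. The latter is at most one because $F_i'$ is nonincreasing.

Let $e^F$ be the density of $OV$ relative to $N(0,I_K)$. For $G\sim N(0,I_n)$,

$$e^{F(u)}=E\exp\Big\{\sum_iF_i\big([O^Tu+(I_n-O^TO)G]_i\big)\Big\}.$$

Marginals of log-concave functions are log-concave (Prékopa 1973), so $F$ is concave. Differentiation gives $\nabla F(u)=E(O\xi\mid OV=u)$. As the $\xi_i$ are independent and centered,

$$E\nabla F(OV)=0,\qquad E\|\nabla F(OV)\|_2^2\le K\eta^2.$$

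The Gaussian logarithmic Sobolev inequality (Gross 1975) states that $EF(OV)\le\frac12E\|\nabla F(OV)\|_2^2$. With $O=I_n$, this proves the first claim.

For the second claim we average the tangent inequality, a device used for log-concave densities by Fradelizi (1997). For every $u$,

$$F(u)\le E\{F(OV)+\nabla F(OV)^T(u-OV)\}\le K\eta^2/2+K\eta\le2K\eta.\qquad∎$$

#### Proof of Theorem 1

We first prove the result when $Da^2=O(\log p)$, under the weaker assumption $\Psi(K)\ge(1+2\epsilon)\log p$. This assumption implies $Da^2\ge2\log p$ and $K\ge2\log p$. Thus Lemma 1 applies and $\bar d=o(K)$.

Given a candidate $\mathcal S$, let $A=\mathcal A\setminus\mathcal S$ and $B=\mathcal S\setminus\mathcal A$. Define

$$\mathcal V_A=\mathbb R^{\mathcal C}+\mathbb R\alpha^A,\qquad \mathcal V_A^+=\mathcal V_A+\mathbb R\alpha,\qquad \mathcal V_{\mathcal S}'=\mathcal V_A+\mathbb R^{\mathcal S}.$$

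Adding the dense direction $\alpha^A$ to the candidate is what allows arbitrary correlation. Since $M$ increases with the subspace,

$$M(\mathcal S)-M(\mathcal A)\le\{M(\mathcal V_{\mathcal S}')-M(\mathcal V_A)\}+\{M(\mathcal V_A^+)-M(\mathcal V_\emptyset)\}-\{M(\mathcal V_A^+)-M(\mathcal V_A)\}.\tag{8}$$

Each term compares nested spaces $\mathcal V_1\subseteq\mathcal V_2$. By Lemma 4, it is distributed as

$$\frac K2\log\left\{1+\frac{\|z-\sqrt{Q_1}\,G\|_2^2}{(1+Q_1)\chi_2}\right\}.\tag{9}$$

By Pythagoras' theorem,

$$\|z\|_2^2=\min_{h\in\mathcal V_1}\ \sup_{u\in\mathcal V_2}\frac{\{u^T(U-\hat Ih)\}^2}{u^T\hat Iu},\tag{10}$$

and the minimizer satisfies $h^T\hat Ih=R(\mathcal V_1)$.

*Step 1: the first two terms of (8).* In both terms, the $\Sigma$-projection of $\delta$ onto $\mathcal V_2$ lies in $\mathcal V_1$. It is $\alpha^A-\tilde\beta$ in the first and $\delta$ in the second. Use it as $h$ in (10). On $\mathcal E$, parts 1–3 of Lemma 1 give

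$$\|z\|_2\le\{1+o(1)\}|S|_{A,B}/\sqrt D+o(\sqrt{\log p}),$$

with $B=\emptyset$ for the second term. By (3) and $\bar d=o(\log p)$, for each fixed $\theta\in(0,1/2)$,

$$E[\exp\{\theta(\|z\|_2^2+\|G\|_2^2)\};\mathcal E]\le p^{o(1)}.$$

Cauchy–Schwarz gives $\|z-\sqrt{Q_1}G\|_2^2\le(1+Q_1)(\|z\|_2^2+\|G\|_2^2)$. Condition on $\chi_2$ and apply Markov's inequality. The probability that $\mathcal E$ holds and (9) exceeds $y$ is at most

$$p^{o(1)}\{1+2\theta(e^{2y/K}-1)\}^{-(K-\bar d)/2}\le p^{o(1)}\exp\{-2\theta y(1-\bar d/K)\},$$

where we used $1+2\theta(t-1)\ge t^{2\theta}$. Take $\theta$ close to $1/2$ and sum over candidates for the first term, and over the at most $2^s$ sets $A$ for the second. With probability tending to one, the two terms are respectively at most

$$\{(1+\epsilon/4)|B|+\epsilon/8\}\log p\qquad\text{and}\qquad(\epsilon/8)\log p\tag{11}$$

for all $\mathcal S$.

*Step 2: the last term of (8).* This term vanishes if $A=\emptyset$, so let $A\ne\emptyset$. Then $z$ and $G$ are scalars. On $\mathcal E$ we have $|S|_{A,\emptyset}=o(Da)$ and $\|\alpha^A-\tilde\beta\|^2=\|\delta\|^2-v_A$. Lemma 1 therefore gives

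$$R(\mathcal V_A)\le D\{v-v_A+o(v)\}.$$

In particular, the minimizer in (10) has $\|h\|\le C\sqrt v$. Choose $u=\alpha-\alpha^A$ in (10). It is $\Sigma$-orthogonal to $\mathcal V_A$, and $u^T\Sigma\delta=\|u\|^2=v_A\ge a^2$. Hence

$$u^T(U-\hat Ih)=Dv_A+o(Da\sqrt{v_A}),\qquad z^2\ge\{1-o(1)\}Dv_A.$$

Because $2^s=p^{o(1)}$ and $K\ge2\log p$, we may assume simultaneously for all $A$ that $G^2=o(\log p)$ and $\chi_1,\chi_2=K\{1+o(1)\}$. For some $v'\ge v$ with $v'/v\to1$, it follows that

$$\frac{z^2}{1+Q_1}\ge\{1-o(1)\}v_Af(v'-v_A).$$

Since $f$ is decreasing and $v\ge3a^2$,

$$v_Af(v'-v_A)\ge\int_{v'-v_A}^{v'}f\ge|A|\int_{v'-a^2}^{v'}f=\{2-o(1)\}|A|\Psi(K).$$

Thus $G^2$ is negligible compared with $z^2/(1+Q_1)$. By concavity of the logarithm, (9) is at least

$$\{1-o(1)\}\frac K2\log\Big\{1+\frac{v_Af(v'-v_A)}K\Big\}=\frac{1-o(1)}2\int_{v'-v_A}^{v'}f\ge(1+7\epsilon/4)|A|\log p.\tag{12}$$

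*Step 3: conclusion.* By (8), (11) and (12), the criterion (2) at $\mathcal S$ minus its value at $\mathcal A$ is at most

$$\{\epsilon/4-3\epsilon(|A|+|B|)/4\}\log p.$$

This is negative for every $\mathcal S\ne\mathcal A$.

It remains to treat a cohort that has been cut down, so that its expected number of events $D'$ satisfies $48\epsilon^{-1}\log p\le D'a^2=O(\log p)$. On $[v-a^2,v]$ we have $f\le2f(v)\le4\Psi(K)/a^2$. The new integrand is at least $f/(1+f/D')$, so the new value of $\Psi$ is at least

$$\frac{\Psi(K)}{1+4\Psi(K)/(D'a^2)}\ge\frac{1+3\epsilon}{1+\epsilon/3}\log p\ge(1+2\epsilon)\log p.$$

Condition C4 still holds, and the case already proved applies. ∎

#### Proof of Theorem 2

*Step 1: the models.* Put $\kappa=\epsilon/10$, $b^2=(1-\kappa)v$, $\gamma=(1+2\kappa)a^2/v\le0.4$ and $g=Dv/K$. Define acute angles by

$$\sin^2\varphi=\gamma,\qquad \tan\psi=\frac{\tan\varphi}{1+g}.$$

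Label the covariates so that $1\notin\mathcal C$, and draw $J$ uniformly from the other indices outside $\mathcal C$. For independent standard normal variables $V,V'$, set

$$Z_1=V\cos\varphi+V'\sin\varphi,\qquad Z_J=V\sin\psi-V'\cos\psi.$$

All other covariates are independent $N(0,\varsigma^2)$, where $\varsigma^2=1+g\sin^2\psi$. The hazard is $\lambda e^{bV}$ and $T^c=\tau$. Thus $\mathcal A=\{1,J\}$, and $Z_J$ becomes completely hidden as $g\to\infty$.

Let $r$ be the correlation of $Z_1$ and $Z_J$. The choice of $\psi$ would make them uncorrelated if $V$ had variance $1+g$. Computing the determinant of that covariance matrix in two ways gives

$$\frac{\varsigma^2}{1-r^2}=\frac{1+g}{1+g(1-\gamma)}\le\frac53.\tag{13}$$

Since $f$ varies by less than a factor of two on $[0.6v,v]$,

$$\frac K2\log\frac{\varsigma^2}{1-r^2}=\frac12\int_{(1-\gamma)v}^vf\le(1+4\kappa)\Psi(K)\le(1-0.6\epsilon)\log p.\tag{14}$$

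To obtain members of $\mathcal P$, condition $V$ on $|bV|\le1/2$ and choose $\lambda$ to make the event rate $\rho$. Then $\lambda\tau\sim-\log(1-\rho)$, and C1 and C2 hold for large $n$. Conditioning on a failure at $t$ changes only the law of $V$, whose variance tends to one uniformly in $t$. Consequently, up to factors $1+o(1)$,

$$v_{\{J\}}=b^2\gamma,\qquad v_{\{1\}}=b^2\cos^2\psi\ge0.6b^2,\qquad v_{\{1,J\}}=v_0=b^2.$$

This verifies C3. The truncation changes the law of the cohort by at most $2ne^{-1/(8b^2)}=o(1)$ in total variation. We may therefore work with the untruncated model, whose event rate is $\rho\{1+o(1)\}$. It suffices to show that $P(J\in\hat{\mathcal A})\to0$, where $P$ includes the draw of $J$.

*Step 2: a Gaussian comparison.* Given the outcomes, the $V_i$ are independent with densities proportional to

$$\phi(x)\exp(\Delta_ibx-\lambda X_ie^{bx}).$$

These densities are at most $Ce^{|x|}\phi(x)$. Integration by parts shows that their means are

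$$\mu_i=bE\{\tilde N_i(\tau)\mid X_i,\Delta_i\}.$$

Hence $|\mu_i|\le Cb$ and $E\mu_i^2\le b^2\rho\{1+o(1)\}$. By Chebyshev's inequality and $D\to\infty$, we have $\|\mu\|_2^2\le Dv$ with probability tending to one. From now on, condition on outcomes with this property.

In the notation of Lemma 2, $F_i'(x)=b\Delta_i-\mu_i-b\lambda X_ie^{bx}$. This has mean zero and variance at most $C\rho^2b^4$, so the lemma applies with $\eta=C\rho b^2$. Let $P'$ be the experiment in which $(V_1,\dots,V_n)$ is instead $N(\mu,I_n)$.

Fix $J$, all the $V_i'$, the inactive covariates and the design's randomization. The design then observes adaptively chosen linear functionals of $V$. We can orthonormalize them and pad their number to $\min(K,n)$. A sequence $u$ of answers determines the matrix $O(u)$ of functionals. The successive conditional densities multiply to the density of $OV$ at $u$, evaluated for the fixed matrix $O=O(u)$. The same is true under $P'$. By Lemma 2, the joint laws of $J$ and the observed data satisfy

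$$dP/dP'\le e^{CKb^2}.\tag{15}$$

Combining this with the first claim of Lemma 2 gives

$$\mathrm{KL}(P\,\|\,P')\le C\min(Dv^2,Kv)\le Cv^2f(v)\le Cv^2\Psi(K)/a^2=o(\log p).\tag{16}$$

*Step 3: the Gaussian experiment.* Give the design one extra measurement, in the direction $\mu/\|\mu\|_2$, and orthonormalize each later pool against the preceding directions. If $\mu=0$, any first direction will do. By rotational invariance under $P'$, each new direction returns an independent centered copy of $Z$, however that direction was chosen. If a pool supplies no new direction, we provide such a copy anyway.

The coordinates in $\mathcal C$ act only as randomization. The design's output is thus a randomized function of $K+1$ independent Gaussian rows. The first row has means $\|\mu\|_2\cos\varphi$ and $\|\mu\|_2\sin\psi$ in columns $1$ and $J$, and all other means are zero.

Let $P''$ replace column $J$ by independent $N(0,\varsigma^2)$ variables. Under $P''$, the index $J$ is independent of the data. Let $y_k$ be the entries of column $J$, and let $t_k$ be their standardized residuals given column $1$ under $P'$. The log likelihood ratio of $P'$ to $P''$ is

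$$\mathcal L=\frac12\sum_{k=0}^K\Big(\log\frac{\varsigma^2}{1-r^2}+\frac{y_k^2}{\varsigma^2}-t_k^2\Big).$$

We have $(E'y_0)^2\le Dv\sin^2\psi=K(\varsigma^2-1)$. Thus (13) and (14) give

$$E'\mathcal L\le(1-0.6\epsilon)\log p+1.$$

Write $y_k=E'y_k+rx_k+\sqrt{1-r^2}\,t_k$, where all $x_k,t_k$ are independent standard normal variables. The quadratic part of $\mathcal L$ has bounded operator norm. Its squared Frobenius norm, and the squared norm of the linear part, are at most

$$CK(r^2+\varsigma^2-1)\le C\log p,$$

again by (13) and (14). Lemma 3(3) gives $P'\{\mathcal L>(1-\epsilon/2)\log p\}\le2p^{-c}$, with $c$ depending on $\epsilon$. Therefore, for some $c'>0$ and large $n$,

$$P'(J\in\hat{\mathcal A})\le2p^{-c}+p^{1-\epsilon/2}\frac{p^{\epsilon/4}}{p-q-1}\le p^{-c'}.$$

The data-processing inequality and (16) now yield

$$P(J\in\hat{\mathcal A})\le\frac{\mathrm{KL}(P\,\|\,P')+\log2}{c'\log p}\to0.\qquad∎$$

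#### Proof of Corollary 1

At $K=K^*$ we have $a^2f(v)\le2\log p\le a^2f(v-a^2)$, which is (4). In particular $v/K^*\ge c/D$. Multiplying $K^*$ by a fixed factor other than one therefore changes $f$ on $[v-a^2,v]$, and hence $\Psi$, by a factor bounded away from one. Since $K^*\to\infty$, rounding and the two extra assays are negligible. Apply Theorems 1 and 2. ∎

#### Proof of Theorem 3

*Part 1.* Let $m=\lceil C_2(v+\sigma^2)a^{-2}\log p\rceil$, where $C_2$ is large and $C_1$ is large relative to $C_2$. Then $C_2s\log p\le m\le D/2$, so there are at least $m$ cases with probability tending to one. The design uses $6m$ assays:

- Assay the pool of all cases and the pool $\hat D^{-1}\sum_i\Delta_i\pi(X_i)$, each $m$ times. Let $\hat U$ be the difference of the two averages. It equals $U/\hat D$ plus an independent $N(0,2\Xi/m)$ error.
- For each of the first $m$ cases, assay the subject twice and its risk-set pool $\pi(X_i)$ twice. This gives two measurements of $Z_i-\bar Z(X_i)$ with independent errors. Let $\check\Sigma$ be the symmetrized average of their cross-products.

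If $\bar Z$ is replaced by $\bar z$, then given the event indicators these cross-products are independent, with mean $\Sigma$ and sub-exponential quadratic forms. Lemma 3(1) and a net bound control their average. They also bound the empirical second moments of the two measurements. By Lemma 1(2) and Cauchy–Schwarz, restoring $\bar Z$ costs $O(\epsilon_n)$. Hence, with probability tending to one, for all $B$ and unit $u,u'\in\mathcal W_{\emptyset,B}$,

$$|u^T(\check\Sigma-\Sigma)u'|\le C\{(1+|B|)\log p/m\}^{1/2}+C\epsilon_n\le1/2.$$

Combine this with Lemma 1 and a Gaussian tail bound for the error in $\hat U$. For sufficiently large $C_1,C_2$,

$$|\hat U-\check\Sigma\delta|_{\emptyset,B}\le C\Big\{(1+|B|)\log p\Big(\frac1D+\frac{v+\sigma^2}m\Big)\Big\}^{1/2}+o(a)\le\frac a{10}\sqrt{1+|B|}.$$

Select $\mathcal S$ by minimizing

$$\beta^T\check\Sigma\beta-2\beta^T\hat U+a^2|\mathcal S|/8$$

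over $|\mathcal S|\le s$ and $\beta\in\mathbb R^{\mathcal C\cup\mathcal S}$. Put $A=\mathcal A\setminus\mathcal S$, $B=\mathcal S\setminus\mathcal A$ and $h=\beta-\delta$. Since $\beta+\tilde\beta$ vanishes on $A$, we have $\|h\|^2\ge|A|a^2$. The objective exceeds its value at $(\delta,\mathcal A)$ by at least

$$\frac{\|h\|^2}2-\frac a5\sqrt{1+|B|}\,\|h\|+\frac{a^2}8(|B|-|A|)\ge\frac{a^2}8(|A|+|B|)-\frac{a^2}{25}(1+|B|).$$

This is positive unless $\mathcal S=\mathcal A$.

*Part 2.* Suppose first that $v\ge\sigma^2$. Since $\Psi(K)\le3Ka^2/(4v)$, a small $c_1$ gives $\Psi(K)\le\frac12\log p$. Take $\Xi=0$ and apply Theorem 2.

If $v<\sigma^2$, take independent standard normal covariates and a uniform index $J\notin\mathcal C$. Let the hazard be $\lambda e^{bZ_J}$ with $b^2=2a^2$, and let $\Xi=\sigma^2I_p/2$. Truncation and the comparison (15) apply as before, after also fixing the assay errors.

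Under $P'$, column $J$ has mean $\mu$ with $\max_i|\mu_i|\le Ca$. Reveal the centered covariate matrix, whose law does not depend on $J$. Assay $k$ then amounts to observing its error vector shifted by $w_k^T\mu$ in coordinate $J$. Because $w_k$ is a probability vector, the shift is at most $Ca$ in absolute value.

By successive conditioning, the likelihood ratio against the experiment with no shifts has second moment at most $\exp(CKa^2/\sigma^2)$ under that experiment, in which $J$ is independent of the data. Cauchy–Schwarz, (15) and $\sigma\le1$ give

$$P(J\in\hat{\mathcal A})\le\exp(CKa^2/\sigma^2)\Big(\frac{p^{1/8}}{p-q}\Big)^{1/2}+o(1).\tag{17}$$

This tends to zero when $c_1$ is small.

*Part 3.* Use the same model with $\Xi=0$, and do not reveal the centered matrix. Under $P'$, each newly assayed subject has a unit-variance Gaussian coordinate $J$ whose mean is at most $Ca$ in absolute value. Thus (17) holds with $\sigma$ replaced by one. ∎
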